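# Infinite-Horizon Differential Privacy for Compressed Gradient Tracking Beyond Affine Adjacency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed gradient tracking with geometrically decaying noise is known to be differentially private over an infinite horizon when adjacent cost functions differ by an affine function. For other cost functions, the known privacy budget grows exponentially with the horizon. This paper asks what the messages disclose in the long run, and what it takes to hide it. We first show that, for strongly convex global costs and every compressor with bounded relative error, the messages disclose the Hessian at the limit point. We then remove this leak with one random symmetric matrix per agent and a stopping rule. The resulting algorithm is $\epsilon$-differentially private over an infinite horizon. For small sensitivity and a Polyak–Łojasiewicz cost with a unique minimizer, it also converges linearly with high probability, provided that the difference of adjacent costs has a Dini continuous Hessian. Against an active adversary, no additive gradient noise with the same decay allows a weaker continuity condition. For $(\epsilon,\delta)$-differential privacy, the exact condition is square-Dini continuity.

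## I. Introduction

Consider $n\ge2$ agents that exchange messages over a network in order to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where $f_i$ is the private cost function of agent $i$. An iterative method may be left running indefinitely, so one would like a privacy guarantee for its entire infinite sequence of messages.

Such guarantees have been obtained in several ways. Huang *et al.* [3] used summable stepsizes, which leave an error even when the noise is switched off [4]. Wang and Nedić [5] used diminishing stepsizes and coupling weights, at the expense of linear convergence. Nozari *et al.* [4] added an infinite random series to each cost, which protects differences whose expansion coefficients decay fast enough.

Ding *et al.* [6] kept a constant stepsize and a linear rate by adding geometrically decaying Laplace noise to gradient tracking. Xie *et al.* [1], [2] extended this design to compressed communication and nonconvex costs, and called the nonconvex algorithm PGTC. The infinite-horizon guarantees in these papers, and in the recent work [7], require *affine adjacency*: the two costs to be made indistinguishable must differ by an affine function. This excludes a general change of one feature vector in least squares or logistic regression. The requirement is called necessary, without proof, in [2, Remark 3]. Without it, [1, Theorem 3] gives a budget of order $q^{-K}$ for $K$ iterations, where $q<1$ is the decay rate of the noise.

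This gap raises a question: *what does PGTC disclose in the long run, and for which cost functions can the disclosure be prevented while keeping linear convergence?* Our contributions are as follows.

1. For every compressor with bounded relative error, the infinite transcript of PGTC separates two strongly convex problems whose Hessians differ at the limit point (Theorem 1). Thus PGTC does need affine adjacency, and no choice of compressor changes this.
2. We propose Masked Gradient Tracking under Compressed communication (MGTC), which sends no more than PGTC. Let $\omega$ be the modulus of continuity of the Hessian of the difference of adjacent costs. If $\int_0^1\omega(t)\,dt/t<\infty$ and the sensitivity is small, MGTC is $\epsilon$-differentially private over an infinite horizon and converges linearly with high probability (Theorems 2 and 3). For $(\epsilon,\delta)$-differential privacy, $\int_0^1\omega(t)^2dt/t<\infty$ suffices. Unlike [1], [2], [6], [7], this covers differences with Hölder continuous Hessians.
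3. Both integral conditions are necessary against an active adversary, for any additive gradient noise with the same decay, however correlated (Theorem 4). With only a bound on the Hessians, the best pure budget for $K$ iterations is of order $K$.

Several ingredients come from earlier work. Random quadratic terms appear in the functional mechanism [8] and in quadratic objective perturbation [9]. These works, like the horizon-independent analyses in [10], [11], release a single solution, whereas we release every message. Bounding the sensitivity of a gradient difference by the step length is used in [12], and our stopping rule is a privacy filter in the spirit of [13]. That a converging noisy iteration identifies the slope at its limit goes back to Lai and Robbins [14]. The main new step is to shift the hidden matrix by an amount chosen *after* the transcript is fixed.

Section II gives the setting. Section III analyzes PGTC. Section IV presents MGTC and the lower bound. Section V gives an example, and Section VI concludes. The proofs are in Appendices A–E.

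*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. For $p\in\{1,2\}$, $\|\cdot\|_p$ is the entrywise $l_p$ norm of a vector or matrix, so $\|Mv\|_p\le\|M\|_p\|v\|$. Bold letters stack the agents' vectors, and $n\times n$ matrices act on them blockwise. The average of the blocks of $\mathbf x$ is $\bar x$, and $\bar{\mathbf x}=\mathbf 1\otimes\bar x$. We write $\mathcal D_1(s)$ for the Laplace law with density $e^{-|t|/s}/(2s)$ and $\mathcal D_2(s)$ for $N(0,s^2)$. Both have variance at most $2s^2$.

## II. Preliminaries and Problem Formulation

### A. Standard Assumptions

**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** The function $f$ has a unique minimizer $x^*$, with value $f^*$, and satisfies the Polyak–Łojasiewicz (P–L) condition $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for some $\nu>0$.

By [15, Theorem 2 and Appendix A], Assumption 2 implies

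$$f(x)-f^*\ge\tfrac\nu2\|x-x^*\|^2,\qquad\|\nabla f(x)\|\ge\nu\|x-x^*\|.\tag{2}$$

Hence $\nabla^2f(x^*)\succeq\nu I$ and $\nu\le L_f$. We fix $r_*>0$ such that $\nabla^2f(x)\succeq\frac{3\nu}4I$ whenever $\|x-x^*\|\le r_*$.

**Remark 1.** Convexity is not assumed. Without uniqueness there may be no limit. For example, if every $f_i$ is the square of the first coordinate of $x\in\mathbb R^2$, the accumulated noise of PGTC makes the second coordinate drift forever.

### B. Communication Graph

**Assumption 3.** The graph is undirected and connected. Its weight matrix $W=[w_{ij}]$ is symmetric, nonnegative, and doubly stochastic.

Let $\rho=\min\{1,1-\lambda_2(W)\}>0$, where $\lambda_2(W)$ is the second largest eigenvalue.

### C. Compression Method

We use the class of compressors in [1], [16].

**Assumption 4.** For some $r>0$ and $\varphi\in(0,1]$, the compressor satisfies $\mathbb E_C\|C(v)/r-v\|^2\le(1-\varphi)\|v\|^2$ for all $v$. Each use of $C$ draws fresh private randomness.

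It follows that $\mathbb E_C\|C(v)-v\|^2\le r_0\|v\|^2$ with $r_0=1+2r^2(1-\varphi)+2(1-r)^2$. To transmit a sequence $z_k$, an agent broadcasts $C(z_k-z_k^c)$, and it and its neighbors compute

$$\hat z_k=z^c_k+C(z_k-z^c_k),\qquad z^c_{k+1}=(1-\alpha)z^c_k+\alpha\hat z_k,\qquad z^c_0=0.\tag{3}$$

### D. Differential Privacy

The initial points $x_{i,0}$ and all parameters are public. We compare two function sets that differ only at one agent $i_0$, and write $h=f^{(1)}_{i_0}-f^{(2)}_{i_0}$. Fix $p\in\{1,2\}$, $\Delta>0$, and a nondecreasing concave function $\omega:[0,\infty)\to[0,2]$.

**Definition 1 (Adjacency).** The two sets are *$(\Delta,\omega)$-adjacent* if, for all $x,y$,

$$\|\nabla h(x_{i_0,0})\|_p\le\Delta,\quad\|\nabla^2h(x)\|_p\le\Delta,\quad\|\nabla^2h(x)-\nabla^2h(y)\|_p\le\Delta\,\omega(\|x-y\|).$$

Affine adjacency is the case $\nabla^2h\equiv0$. If $\omega\equiv2$, the third condition follows from the second. Concavity implies that $\omega(t)/t$ is nonincreasing. For $q\in(0,1)$, define

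$$\Omega_p(K)=\sum_{k=0}^K\omega(q^k)^p .$$

Then $\Omega_p(\infty)<\infty$ if and only if $\int_0^1\omega(t)^p\,dt/t<\infty$. This is the *Dini condition* for $p=1$ and the *square-Dini condition* for $p=2$.

An *eavesdropper* sees every message. An *active adversary* also controls all agents other than $i_0$, and may read the messages of $i_0$ in each round before sending its own. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of a run under the two function sets.

**Definition 2 (Differential privacy).** An algorithm is *$(\epsilon,\delta)$-differentially private* against an adversary if

$$\mathbb P_1(\mathcal H)\le e^\epsilon\,\mathbb P_2(\mathcal H)+\delta\tag{4}$$

for all adjacent sets and all measurable sets $\mathcal H$ of infinite transcripts. The case $\delta=0$ is $\epsilon$-differential privacy.

## III. Long-Run Disclosure under Compressed Gradient Tracking

### A. Algorithm Description

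In PGTC [1], agent $i$ transmits $x^a_{i,k}=x_{i,k}+\xi_{x_i,k}$ and $y^a_{i,k}=y_{i,k}+\xi_{y_i,k}$ by (3). The noises have independent entries with laws $\mathcal D_1(s_xq^k)$ and $\mathcal D_1(sq^k)$, respectively. Starting from $y_{i,0}=\nabla f_i(x_{i,0})$, the updates are

$$\begin{aligned}x_{i,k+1}&=x^a_{i,k}+\gamma\textstyle\sum_jw_{ij}(\hat x_{j,k}-\hat x_{i,k})-\eta y_{i,k},\\ y_{i,k+1}&=y^a_{i,k}+\gamma\textstyle\sum_jw_{ij}(\hat y_{j,k}-\hat y_{i,k})+\nabla f_i(x_{i,k+1})-\nabla f_i(x_{i,k}).\end{aligned}$$

We let all agents use the same parameters, chosen so that

$$0<\alpha\le\frac1r,\quad0<\gamma\le\frac{\rho\alpha r\varphi}{48r_0},\quad0<\eta\le\frac{(\gamma\rho)^{3/2}}{30L_f},\quad\lambda:=1-\frac{\eta\nu}8<q^2<1.\tag{5}$$

The last condition says that the noise decays more slowly than the noiseless iteration contracts.

### B. Convergence Analysis

Both algorithms in this paper are instances of

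$$\begin{aligned}\mathbf x_{k+1}&=\mathbf x_k+\gamma(W-I)\hat{\mathbf x}_k-\eta\mathbf y_k+\mathbf u_k,\\ \mathbf y_{k+1}&=\mathbf y_k+\gamma(W-I)\hat{\mathbf y}_k+\mathbf g_{k+1}-\mathbf g_k,\qquad\mathbf y_0=\mathbf g_0.\end{aligned}\tag{6}$$

Here $\hat{\mathbf x}_k,\hat{\mathbf y}_k$ are obtained from $\mathbf x_k,\mathbf y_k$ by (3), and $g_{i,k}=\nabla F_i(x_{i,k})+e_{i,k}$. The errors $\mathbf u_k,\mathbf e_k$ may depend on the compressions made before step $k$.

**Lemma 1.** Suppose Assumptions 3–4 and (5) hold. Let each $\nabla F_i$ be $2L_f$-Lipschitz. Let $F=\frac1n\sum_iF_i$ have a unique minimizer $x^\infty$ and satisfy the P–L condition with constant $\nu/8$. If $\|\mathbf u_k\|+\|\mathbf e_k\|+\|\mathbf e_{k+1}\|\le\varepsilon_k$ for deterministic numbers $\varepsilon_k$, then

$$\mathbb E_C\|\mathbf x_k-\mathbf 1\otimes x^\infty\|^2\le c_0\Big[\lambda^k\big(\|\mathbf x_0\|^2+\|\mathbf y_0\|^2+\|x^\infty\|^2\big)+\sum_{t<k}\lambda^{k-1-t}\varepsilon_t^2\Big],$$

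where $c_0$ depends only on $n,L_f,\nu,\eta$, and $\gamma\rho$.

*Proof.* See Appendix A. ∎

### C. Disclosure of the Hessian

**Theorem 1.** Consider two function sets that differ only at agent $i_0$. Suppose Assumptions 1, 3, 4 and (5) hold, and both global costs are $\nu$-strongly convex. Under either set, PGTC converges almost surely to a point $x^\infty$ with an everywhere positive density. Moreover, there is a set $\mathcal H$ of infinite transcripts such that

$$\mathbb P_2(\mathcal H)=0,\qquad\mathbb P_1(\mathcal H)\ge\mathbb P_1\{\nabla^2h(x^\infty)\ne0\}.$$

*Proof.* See Appendix B. ∎

Since $\{x:\nabla^2h(x)\neq0\}$ is open, we obtain the following.

**Corollary 1.** In the setting of Theorem 1, if $h$ is not affine, then (4) fails against an eavesdropper for $\delta=0$ and every $\epsilon$. If $\nabla^2h\ne0$ almost everywhere, it fails for every $\delta<1$ and every $\epsilon$.

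**Remark 2.** This is the converse of [1, Proposition 1] in the parameter range (5). It holds for all noise levels and all admissible compressors, including randomized ones whose errors are much larger than the privacy noise.

## IV. Masked Gradient Tracking with Compressed Communication

### A. Algorithm Description

The accumulated noise of PGTC hides the gradient at the limit. Theorem 1 suggests hiding the Hessian as well. Agent $i$ therefore draws one private symmetric matrix $A_i$, whose entries on and above the diagonal are independent with law $\mathcal D_p(s)$. In place of its gradient it uses

$$g_{i,k}=\nabla f_i(x_{i,k})+A_i(x_{i,k}-x_{i,0})+\sum_{t=0}^k\xi_{i,t},\tag{7}$$

where $\xi_{i,t}$ has independent $\mathcal D_p(sq^t)$ entries. No noise is added to the state.

One matrix can hide the Hessian near one point only, so the agent also checks that its iterates are settling. With $l_{i,t}=\|x_{i,t}-x_{i,t-1}\|$, it monitors

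$$\Phi_{i,k}=\sum_{t=1}^k\Big(q^{-t}\,l_{i,t}\;\omega(l_{i,t}+\dots+l_{i,k})\Big)^p.\tag{8}$$

**Algorithm 1 (MGTC).**

*Input:* $\alpha,\gamma,\eta,q,s,p,\omega$ and a threshold $\Lambda\in[0,\infty)$.

*Initialization:* Agent $i$ draws $A_i$ and sets $y_{i,0}=g_{i,0}$.

*For $k=0,1,\dots$, each agent $i$:*

1. Transmits $x_{i,k}$ and $y_{i,k}$ by (3).
2. Sets $x_{i,k+1}=x_{i,k}+\gamma\sum_jw_{ij}(\hat x_{j,k}-\hat x_{i,k})-\eta y_{i,k}$.
3. Stops the run if $\Phi_{i,k+1}>\Lambda$.
4. Otherwise sets $y_{i,k+1}=y_{i,k}+\gamma\sum_jw_{ij}(\hat y_{j,k}-\hat y_{i,k})+g_{i,k+1}-g_{i,k}$.

The matrix $A_i$ is never transmitted.

### B. Convergence Analysis of MGTC

Let $B_i=\sum_{t\ge0}\xi_{i,t}$ and $R_0^2=\frac1n\sum_i\|x_{i,0}-x^*\|^2$.

**Theorem 2.** Suppose Assumptions 1–4 and (5) hold, and let $\beta\in(0,1)$. There are constants $s_0,\Gamma,c>0$ with the following property. Let $K\in\mathbb N\cup\{\infty\}$, $s\le s_0$, and $\Lambda\ge\Gamma\,\Omega_p(K)$. Then there is an event $\mathcal E$ of probability at least $1-\beta$ on which $\Phi_{i,k}\le\Lambda$ for all $i$ and all $k\le K$, and on which

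$$\nabla f(x)+\frac1n\sum_{i=1}^n\big(A_i(x-x_{i,0})+B_i\big)=0\tag{9}$$

has a unique solution $x^\infty$. Moreover,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\mathbf x_k-\mathbf 1\otimes x^\infty\|^2\big]\le cq^{2k}\quad(k\le K),\tag{10}$$

$$\mathbb E\big[\mathbb 1_{\mathcal E}(f(x^\infty)-f^*)\big]\le\frac{9ds^2}{4\nu n}\Big(\frac1{1-q^2}+R_0^2\Big).\tag{11}$$

The constants depend only on $\beta,n,d,r_*$, the quantities in (5), and a bound on $\|x_{i,0}\|+\|\nabla f_i(x_{i,0})\|$. In particular, they do not depend on $K$, $\omega$, or $s$.

*Proof.* See Appendix C. ∎

### C. Differential Privacy

**Theorem 3.** For $(\Delta,\omega)$-adjacent function sets, MGTC has the following infinite-horizon guarantees against an active adversary.

(i) If $p=1$, it is $\epsilon$-differentially private with $\epsilon=(2+\Lambda)\Delta/s$.

(ii) If $p=2$, it is $\big(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta\big)$-differentially private for every $\delta\in(0,1)$, where $\varrho=(2+\Lambda)\Delta^2/(2s^2)$.

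*Proof.* See Appendix D. ∎

**Remark 3.** Theorem 3 does not use Assumptions 2–4 or (5), and it is not conditional on $\mathcal E$. It holds for any method that accesses its cost only through (7) and stops according to (8). This includes compressed primal-dual methods, whose convergence we do not analyze here.

Combining Theorems 2 and 3 gives the main positive result.

**Corollary 2.** In the setting of Theorem 2, suppose $\int_0^1\omega(t)^p\,dt/t<\infty$ and let $\Lambda=\Gamma\,\Omega_p(\infty)$.

- For $p=1$, let $\delta=0$ and $s=(2+\Lambda)\Delta/\epsilon$.
- For $p=2$, let $0<\epsilon\le\ln(1/\delta)$ and $s=\Delta\sqrt{5(2+\Lambda)\ln(1/\delta)}/\epsilon$.

Then MGTC is $(\epsilon,\delta)$-differentially private over an infinite horizon. If $\Delta/\epsilon$ is small enough that $s\le s_0$, then with probability at least $1-\beta$ it never stops and converges linearly, in the sense of (10), with accuracy (11).

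### D. Necessity of the Dini Conditions

We now ask whether a different noise could protect rougher differences. Take the identity compressor. An active adversary can place $x_{i_0,k+1}$ anywhere through its own message in step 2, and it can read $g_{i_0,k}$ off the messages of $i_0$. A guarantee valid for all compressors must therefore cover the noisy gradients at the points

$$x_k=x_0+(1-q^k)e_1,\qquad k=0,1,\dots,K,\tag{12}$$

where $x_0=x_{i_0,0}$ and $e_1$ is the first coordinate vector.

**Theorem 4.** Suppose a mechanism returns $g_k=\nabla f_{i_0}(x_k)+N_k$ at the points (12), where the joint law of $(N_0,\dots,N_K)$ does not depend on the cost, and

$$\mathbb E\|N_k-N_{k-1}\|^2\le\sigma^2q^{2k},\qquad1\le k\le K.\tag{13}$$

Suppose its outputs satisfy (4), in both directions, for one cost and every cost that is $(\Delta,\omega)$-adjacent to it. Let $\Delta_k=(1-q)^2\Delta\,\omega(q^k)/8$.

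(i) If $\delta=0$, then $\displaystyle\epsilon\ge\frac12\sum_{k=1}^K\ln\Big(1+\frac{\Delta_k}{2\sigma}\Big)$.

(ii) If $\delta<1$, then $\displaystyle\sum_{k=1}^K\Delta_k^2\le\frac{4\sigma^2(1+e^\epsilon)}{1-\delta}$.

*Proof.* See Appendix E. ∎

Condition (13) asks that the noise settle as fast as the query points do. It allows any distribution and any correlation over time. For example, it allows adding a random function whose gradient has a square-integrable Lipschitz constant.

Since (5) gives $q\ge1/2$, the mechanism (7) satisfies (13) with $\sigma^2=4ds^2$. Along (12) it also has $\Phi_{i_0,k}\le\Omega_p(K)$, so it does not stop if $\Lambda=\Omega_p(K)$. Theorems 3 and 4 therefore match.

**Corollary 3.** Fix $d,\Delta,\sigma$, and $q$ as in (5). Among the mechanisms of Theorem 4:

(i) The least pure budget $\epsilon(K)$ satisfies $1+\epsilon(K)=\Theta(1+\Omega_1(K))$. In particular, a finite pure budget is possible for $K=\infty$ if and only if $\omega$ satisfies the Dini condition.

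(ii) For $\delta\in(0,1)$, a finite $\epsilon$ is possible for $K=\infty$ if and only if $\omega$ satisfies the square-Dini condition.

**Remark 4.** If $\omega(t)$ behaves like $\ln^{-a}(1/t)$ near zero, pure privacy requires exactly $a>1$, and approximate privacy requires exactly $a>1/2$. Under Assumption 1 and the bounded-gradient assumption of [1], any two local costs are adjacent with $\omega\equiv2$ and a suitable $\Delta$. At a fixed noise level, the budget of order $q^{-K}$ in [1, Theorem 3] is then replaced by the optimal order $K$.

### E. Proof Sketch

Changing the cost by $h$ changes the $k$-th increment of (7) by $\nabla h(x_k)-\nabla h(x_{k-1})$. This is of order $q^k$, the same order as the fresh noise, so each step appears to cost a constant amount of privacy.

However, the leading part of the change is $H(x_k-x_{k-1})$ with the *same* matrix $H$ for every $k$, namely the Hessian of $h$ at the last iterate. One shift of $A_{i_0}$ by $H$ absorbs all these leading parts. The matrix $H$ is not known in advance, but it is a constant once the sequence of noisy gradients is fixed. The shift can therefore be made inside the integral that defines the likelihood.

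The remainder costs about $\omega(q^k)^p$ at step $k$, and (8) records this cost. Theorem 4 shows that the remainder cannot be avoided, by placing an independent bump in $\nabla^2h$ at each scale $q^k$.

## V. Example

Consider regularized logistic regression with $m$ records per agent and $x_{i,0}=0$:

$$f_i(x)=\frac1m\sum_{j=1}^m\ln\big(1+e^{-u_{ij}v_{ij}^\top x}\big)+\frac\nu2\|x\|^2,\qquad u_{ij}\in\{-1,1\},\quad\|v_{ij}\|_1\le1.$$

Replace one record $(u,v)$ by $(u',v')$. With $\varsigma(t)=1/(1+e^{-t})$,

$$\nabla^2h(x)=\tfrac1m\big[\varsigma'(v^\top x)\,vv^\top-\varsigma'(v'^\top x)\,v'v'^\top\big].$$

If only the label changes, then $h$ is affine and [1, Proposition 1] applies. If $v'\ne\pm v$, then $\nabla^2h$ is real analytic and nonzero at the origin, hence nonzero almost everywhere. By Theorem 1, an eavesdropper on PGTC then tells the two data sets apart with probability one, however large $m$ is.

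The two sets are $(\Delta,\omega)$-adjacent with $p=1$, $\Delta=2/m$, and $\omega(t)=\min\{t,2\}$. The constants of Theorem 2 can be chosen independently of the data. By Corollary 2, MGTC protects the whole record over an infinite horizon. Once $m\epsilon$ exceeds a constant, it converges linearly with probability at least $1-\beta$, and (11) is $\mathcal O(1/(m\epsilon)^2)$.

## VI. Conclusion

Compressed gradient tracking with geometrically decaying noise discloses the Hessian at its limit, whichever admissible compressor is used. One random matrix per agent and a stopping rule extend infinite-horizon privacy with linear convergence from affine differences to differences with Dini continuous Hessians. The square-Dini condition plays the same role for approximate privacy.

The convergence guarantee requires small $\Delta/\epsilon$, holds with high probability, and has constants that we have not optimized. The lower bound concerns additive noise and an active adversary. Whether a mere eavesdropper permits rougher differences remains open.

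## Appendix A: The Proof of Lemma 1

The argument is a Lyapunov analysis of the type used in [1], [16], [17]. Put $\theta=\gamma\rho$, $\varphi_1=\alpha r\varphi$, and $L=2L_f$. By (5), $\theta\le\varphi_1/48\le1/48$ and $\eta L\le\theta^{3/2}/15$. All expectations in this appendix are over the compressors.

### A. Supporting Lemma

**Lemma 2.** Let $\mathbf z_{k+1}=\mathbf z_k+\gamma(W-I)\hat{\mathbf z}_k+\mathbf w_k$, with $\hat{\mathbf z}_k$ given by (3). Put

$$P_k=\mathbb E\|\mathbf z_k-\bar{\mathbf z}_k\|^2+\mathbb E\|\mathbf z_k-\mathbf z^c_k\|^2,\qquad w_k=\mathbb E\|\mathbf w_k\|^2.$$

Then

$$\mathbb E\|\mathbf z_{k+1}-\mathbf z_k\|^2\le\tfrac{\theta\varphi_1}4P_k+3w_k,\qquad P_{k+1}\le\big(1-\tfrac\theta2\big)P_k+\tfrac3\theta w_k .$$

*Proof.* Call the two terms of $P_k$, in order, $P'_k$ and $P''_k$. We have $\|W-I\|\le2$ and $\mathbb E\|\hat{\mathbf z}_k-\mathbf z_k\|^2\le r_0P_k''$. The first claim follows from $12\gamma^2r_0\le\theta\varphi_1/4$ and

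$$\mathbf z_{k+1}-\mathbf z_k=\gamma(W-I)(\mathbf z_k-\bar{\mathbf z}_k)+\gamma(W-I)(\hat{\mathbf z}_k-\mathbf z_k)+\mathbf w_k.$$

For the second, we use $\|u+v\|^2\le\|u\|^2/(1-t)+\|v\|^2/t$ for $t\in(0,1)$. The matrix $I+\gamma(W-I)$ has norm at most $1-\theta$ on vectors with zero average. Taking $t=\theta$ gives

$$P'_{k+1}\le(1-\theta)P'_k+\tfrac2\theta(4\gamma^2r_0P''_k+w_k)\le(1-\theta)P'_k+\tfrac{\varphi_1}6P''_k+\tfrac2\theta w_k.$$

Next, $v-\alpha C(v)=(1-\alpha r)v+\alpha r(v-C(v)/r)$, so convexity gives $\mathbb E\|v-\alpha C(v)\|^2\le(1-\varphi_1)\|v\|^2$. With $\mathbf v=\mathbf z_k-\mathbf z^c_k$,

$$\mathbf z_{k+1}-\mathbf z^c_{k+1}=(\mathbf v-\alpha C(\mathbf v))+(\mathbf z_{k+1}-\mathbf z_k).$$

Taking $t=\varphi_1/2$ and using the first claim gives

$$P''_{k+1}\le\big(1-\tfrac{\varphi_1}2\big)P''_k+\tfrac\theta2P_k+\tfrac6{\varphi_1}w_k.$$

Add the two bounds and use $\theta\le\varphi_1/48$. ∎

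### B. The Proof of Lemma 1

Let $X_k$ and $Y_k$ be the quantity $P_k$ for $\mathbf x$ and $\mathbf y$. Put $G_k=n\mathbb E\|\bar y_k\|^2$ and $D_k=n\mathbb E[F(\bar x_k)-F(x^\infty)]$. We have

$$\mathbb E\|\mathbf y_k\|^2\le Y_k+G_k,\qquad\|\mathbf g_{k+1}-\mathbf g_k\|^2\le2L^2\|\mathbf x_{k+1}-\mathbf x_k\|^2+2\varepsilon_k^2.$$

Lemma 2 therefore gives

$$\begin{aligned}X_{k+1}&\le\big(1-\tfrac\theta2\big)X_k+\tfrac{6\eta^2}\theta(Y_k+G_k)+\mathcal O(\varepsilon_k^2),\\ Y_{k+1}&\le\big(1-\tfrac\theta2\big)Y_k+\tfrac32L^2X_k+\tfrac{36\eta^2L^2}\theta(Y_k+G_k)+\mathcal O(\varepsilon_k^2).\end{aligned}$$

Averaging (6) gives $\bar y_k=\bar g_k$ and $\bar x_{k+1}=\bar x_k-\eta v$, where $v=\bar y_k-\bar u_k/\eta$. Since $\eta L\le1/2$,

$$F(\bar x_{k+1})\le F(\bar x_k)-\tfrac\eta2\|\nabla F(\bar x_k)\|^2-\tfrac\eta4\|v\|^2+\tfrac\eta2\|v-\nabla F(\bar x_k)\|^2.$$

Here $\|v\|^2\ge\frac12\|\bar y_k\|^2-\mathcal O(\varepsilon_k^2)$ and $n\|v-\nabla F(\bar x_k)\|^2\le2L^2\|\mathbf x_k-\bar{\mathbf x}_k\|^2+\mathcal O(\varepsilon_k^2)$. The P–L condition then yields

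$$D_{k+1}\le\lambda D_k-\tfrac\eta8G_k+\eta L^2X_k+\mathcal O(\varepsilon_k^2).$$

Let $V_k=D_k+\kappa_1X_k+\kappa_2Y_k$, with $\kappa_1=4\eta L^2/\theta^2$ and $\kappa_2=\eta/(2\theta)$. Then

$$\eta L^2+\tfrac32L^2\kappa_2\le\frac{\theta\kappa_1}4,\qquad\frac{6\eta^2\kappa_1+36\eta^2L^2\kappa_2}\theta\le\frac{25\eta^3L^2}{\theta^3}\le\frac\eta8=\frac{\theta\kappa_2}4 .$$

As $1-\theta/4\le\lambda$, it follows that $V_{k+1}\le\lambda V_k+\mathcal O(\varepsilon_k^2)$. Smoothness gives $V_0=\mathcal O(\|\mathbf x_0\|^2+\|\mathbf y_0\|^2+\|x^\infty\|^2)$. Finally, (2) applied to $F$ gives $\mathbb E\|\mathbf x_k-\mathbf 1\otimes x^\infty\|^2\le X_k+16D_k/\nu=\mathcal O(V_k)$. ∎

## Appendix B: The Proof of Theorem 1

**(i) Convergence.** Fix either function set. Let

$$b_k=\frac1n\sum_i\sum_{t<k}\xi_{y_i,t},\qquad\Psi(b)=(\nabla f)^{-1}(-b),\qquad x^\infty=\Psi(b_\infty).$$

By strong convexity, $\Psi$ is a $(1/\nu)$-Lipschitz $C^1$ diffeomorphism with derivative $-\nabla^2f(\Psi(b))^{-1}$. The vector $b_\infty$ is a Laplace vector plus an independent vector. Hence $b_\infty$ and $x^\infty$ have everywhere positive densities.

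Condition on all the Laplace noises. Then $(\mathbf x^a_k,\mathbf y^a_k)$ satisfies (6) with

$$F_i(x)=f_i(x)+x^\top\sum_{t\ge0}\xi_{y_i,t},\qquad u_{i,k}=\eta\xi_{y_i,k}+\xi_{x_i,k+1},$$

$$e_{i,k}=\nabla f_i(x_{i,k})-\nabla f_i(x^a_{i,k})-\sum_{t>k}\xi_{y_i,t}.$$

Since $\|e_{i,k}\|\le L_f\|\xi_{x_i,k}\|+\|\sum_{t>k}\xi_{y_i,t}\|$, we can take $\varepsilon_k$ to be a function of the noises with $\mathbb E\varepsilon_k^2=\mathcal O(q^{2k})$. Lemma 1 and $\lambda<q^2$ give

$$\mathbb E\|x_{i,k}-x^\infty\|^2=\mathcal O(q^{2k})\tag{14}$$

for every $i$. In particular, $x_{i,k}\to x^\infty$ almost surely.

**(ii) Another agent can compute the Hessian.** Fix $j\ne i_0$, put $\zeta_{i,k}=q^{-k}\xi_{y_i,k}$, and define

$$J_K=\frac n{2s^2K}\sum_{k=1}^Kq^{-k}(x_{j,k}-x^\infty)\,\zeta_{j,k}^\top .$$

We claim that $J_K\to\nabla^2f(x^\infty)^{-1}$ almost surely. Write

$$q^{-k}(x_{j,k}-x^\infty)=q^{-k}\big(x_{j,k}-\Psi(b_k)\big)+M_kU_k,$$

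where

$$U_k=q^{-k}(b_\infty-b_k)=\frac1n\sum_i\sum_{t\ge0}q^t\zeta_{i,k+t},$$

$$M_k=\int_0^1\nabla^2f\big(\Psi(b_k+t(b_\infty-b_k))\big)^{-1}dt.$$

The first term is determined by the rounds before $k$, and it is bounded in $L^2$ by (14). Its products with $\zeta_{j,k}^\top$ are $L^2$-bounded martingale differences, so their averages tend to zero almost surely. All compression errors are contained in this term.

For the second term, the sequence $U_k\zeta_{j,k}^\top$ is stationary, ergodic, and integrable, with mean $(2s^2/n)I$. Also, $M_k\to\nabla^2f(x^\infty)^{-1}$ almost surely. The ergodic theorem, applied to $U_k\zeta_{j,k}^\top$ and to its norm, proves the claim.

Let $S$ be the event that $x_{j,k}$ converges to a point $x$ with $\nabla^2h(x)\ne0$, and that $J_K$, computed with this limit, converges to $\nabla^2f^{(1)}(x)^{-1}$. Since $\nabla^2f^{(1)}-\nabla^2f^{(2)}=\nabla^2h/n$,

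$$\mathbb P_2(S)=0,\qquad\mathbb P_1(S)=\mathbb P_1\{\nabla^2h(x^\infty)\ne0\}.$$

**(iii) The eavesdropper does as well.** We use the rectangle property of communication protocols; see, e.g., [18]. Choose the index $\iota\in\{1,2\}$ of the function set uniformly at random. Let $R$ be the noises and compressor randomness of agent $j$. Let $R'$ consist of $\iota$ and the randomness of all other agents. Then $R$ and $R'$ are independent.

List the messages in order of rounds. Each is a function of the earlier messages and of only one of $R,R'$. Conditioning on one more message therefore preserves the conditional independence of $R$ and $R'$. By induction and martingale convergence, they are conditionally independent given the infinite transcript $\mathcal T$. Hence

$$\chi:=\mathbb P(\iota=1\mid\mathcal T)=\mathbb P(\iota=1\mid\mathcal T,R).$$

The event $S$ is determined by $(\mathcal T,R)$, so $\mathbb E[\mathbb 1_S(1-\chi)]=\frac12\mathbb P_2(S)=0$. Thus $\chi=1$ almost surely on $S$. The set $\mathcal H=\{\chi=1\}$ depends only on $\mathcal T$. It satisfies $\mathbb P_1(\mathcal H)\ge\mathbb P_1(S)$ and $\frac12\mathbb P_2(\mathcal H)=\mathbb E[\mathbb 1_{\mathcal H}(1-\chi)]=0$. ∎

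## Appendix C: The Proof of Theorem 2

### A. Supporting Lemma

**Lemma 3.** Suppose Assumptions 1–2 hold. Let $M$ be symmetric with $\|M\|\le\nu/4$, and let $\|b\|\le\nu r_*/4$. Then

$$F(x)=f(x)+\tfrac12(x-x^*)^\top M(x-x^*)+b^\top(x-x^*)$$

has a unique stationary point $x^\infty$, which is its minimizer. It satisfies the P–L condition with constant $\nu/8$, and $f(x^\infty)-f^*\le9\|b\|^2/(8\nu)$.

*Proof.* Let $t=\|x-x^*\|$. For $t\ge r_*$, (2) gives

$$\|\nabla F(x)-\nabla f(x)\|\le\tfrac{\nu t}2\le\tfrac12\|\nabla f(x)\|,\qquad F(x)-F(x^*)\ge\big(\tfrac12-\tfrac18-\tfrac14\big)\nu t^2>0.$$

So $F$ has no stationary point there, and it attains its minimum $F^*$ in the ball $t<r_*$. On this ball $F$ is $(\nu/2)$-strongly convex. This gives uniqueness, the bound $F-F^*\le\|\nabla F\|^2/\nu$ on the ball, and $\|x^\infty-x^*\|\le2\|b\|/\nu$, because $\nabla F(x^*)=b$.

For $t\ge r_*$ we have $F(x^*)-F^*\le\|b\|^2/\nu\le\nu t^2/16$. Therefore

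$$F(x)-F^*\le f(x)-f^*+\tfrac7{16}\nu t^2\le\frac{\|\nabla f(x)\|^2}\nu\le\frac{4\|\nabla F(x)\|^2}\nu .$$

Finally, $\|\nabla f(x^\infty)\|=\|M(x^\infty-x^*)+b\|\le\frac32\|b\|$, and the last claim follows from the P–L condition for $f$. ∎

### B. The Proof of Theorem 2

Run the algorithm without step 3. We construct an event on which that step would have had no effect. Let

$$F_i(x)=f_i(x)+\tfrac12(x-x_{i,0})^\top A_i(x-x_{i,0})+B_i^\top x .$$

Up to a constant, their average is the function of Lemma 3 with $M=\frac1n\sum_iA_i$ and $b=\frac1n\sum_i(A_i(x^*-x_{i,0})+B_i)$. By independence,

$$\mathbb E\|A_i\|^2\le2d^2s^2,\qquad\mathbb E\|b\|^2\le\frac{2ds^2}n\Big(\frac1{1-q^2}+R_0^2\Big).$$

By (2), $\|x^*\|$ and $R_0$ are bounded in terms of the quantities listed in the theorem. Markov's inequality thus gives $s_0\le1$ such that, for $s\le s_0$, the event

$$\mathcal E_0=\{\max_i\|A_i\|\le\nu/4,\ \|b\|\le\nu r_*/4\}$$

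has probability at least $1-\beta/3$. Lemma 3 shows that (9) has a unique solution on $\mathcal E_0$, and it gives (11) for every $\mathcal E\subseteq\mathcal E_0$.

Condition on the matrices and noises. On $\mathcal E_0$, Lemma 1 applies with $\mathbf u_k=0$ and $e_{i,k}=-\sum_{t>k}\xi_{i,t}$. Taking expectations, and using $s\le1$ and $\lambda<q^2$, gives (10) with $\mathcal E_0$ in place of $\mathcal E$.

It remains to bound $\Phi_{i,k}$. Let $l_t=\mathbb 1_{\mathcal E_0}\|\mathbf x_t-\mathbf x_{t-1}\|$ and $T_t=\sum_{k\ge t}l_k$. With $D=2\sqrt c/q$,

$$(\mathbb El_t^2)^{1/2}\le Dq^t,\qquad(\mathbb ET_t^2)^{1/2}\le\frac{Dq^t}{1-q}.$$

For a large enough constant $R\ge1$, Markov's inequality and a union bound give

$$\mathbb P\{T_t>Rq^{t/2}\text{ for some }t\ge1\}\le\frac{D^2}{(1-q)^3R^2}\le\frac\beta3 .$$

On $\mathcal E_0$ and outside this event, $\omega(Ru)\le R\omega(u)$ implies, for all $i$ and $k\le K$,

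$$\Phi_{i,k}\le Z:=R^p\sum_{t=1}^K(q^{-t}l_t)^p\,\omega(q^{\lfloor t/2\rfloor})^p .$$

We have $\mathbb EZ\le2(RD)^p\,\Omega_p(K)$. Any $\Gamma\ge6(RD)^p/\beta$ therefore gives $\mathbb P\{Z>\Lambda\}\le\beta/3$. Let $\mathcal E$ be $\mathcal E_0$ with these two exceptional events removed. ∎

## Appendix D: The Proof of Theorem 3

We drop the index $i_0$.

**(i) Reduction to the noisy gradients.** Condition on all randomness other than $A$ and $(\xi_k)$, including that of the adversary and of every compressor. The agent uses its cost only through the vectors $g_k$. Hence the transcript is a function of these vectors. Likewise, $x_k$ and the decision whether to compute $g_k$ are functions of $g_0,\dots,g_{k-1}$. None of these functions depends on the cost.

It suffices to prove (4) for $(g_k)$ and then average over the conditioning. By the monotone class theorem, it is enough to treat each finite horizon $K$.

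Let $\tau\le K$ be the last index up to $K$ for which $g_k$ is computed. Put $o_0=g_0$, $o_k=g_k-g_{k-1}$ for $1\le k\le\tau$, and $o_k=\xi_k$ for $k>\tau$. When the cost is $f^{(2)}+ah$, with $a\in\mathbb R$,

$$o_k=m_k+ah_k+Av_k+\xi_k,$$

where the terms are defined as follows.

- For $k=0$: $v_0=0$, $m_0=\nabla f^{(2)}(x_0)$, and $h_0=\nabla h(x_0)$.
- For $1\le k\le\tau$: $v_k=x_k-x_{k-1}$, and $m_k,h_k$ are the increments of $\nabla f^{(2)},\nabla h$ from $x_{k-1}$ to $x_k$.
- For $k>\tau$: $v_k=m_k=h_k=0$.

All three are functions of $o_0,\dots,o_{k-1}$ that do not depend on $a$ or $A$. Let $\pi_A$ and $\pi_k$ be the densities of $A$ and $\xi_k$. Successive conditioning shows that $o=(o_0,\dots,o_K)$ has density

$$Q_a(o)=\int\pi_A(A)\prod_{k=0}^K\pi_k(o_k-m_k-ah_k-Av_k)\,dA.\tag{15}$$

We must compare $Q_1$ with $Q_0$.

**(ii) The shift.** Fix $o$. This fixes $\tau$ and $x_0,\dots,x_\tau$. Put

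$$H=\nabla^2h(x_\tau),\qquad z_k=h_k-Hv_k .$$

For $1\le k\le\tau$, every point of the segment $[x_{k-1},x_k]$ is within $l_k+\dots+l_\tau$ of $x_\tau$. Therefore

$$\|z_k\|_p=\Big\|\int_0^1\big(\nabla^2h(x_{k-1}+tv_k)-H\big)v_k\,dt\Big\|_p\le\Delta\,l_k\,\omega(l_k+\dots+l_\tau).$$

Also, $\|H\|_p\le\Delta$, $\|z_0\|_p\le\Delta$, and $z_k=0$ for $k>\tau$. Since $g_\tau$ was computed, $\Phi_\tau\le\Lambda$. Hence, for every $o$,

$$\|H\|_p^p+\sum_{k=0}^K\big(q^{-k}\|z_k\|_p\big)^p\le(2+\Lambda)\Delta^p.\tag{16}$$

**(iii) The case $p=1$.** In (15), $H$ does not depend on the integration variable. Translating that variable by $H$ gives

$$Q_1(o)=\int\pi_A(A-H)\prod_{k=0}^K\pi_k(o_k-m_k-Av_k-z_k)\,dA.$$

Shifting the density of $\mathcal D_1(s')$ by $t$ changes it by a factor of at most $e^{|t|/s'}$. By (16), $Q_1(o)\le e^{(2+\Lambda)\Delta/s}Q_0(o)$.

**(iv) The case $p=2$.** With $o$ still fixed, let $G$ be the surjective linear map sending the upper triangle of $A$ and vectors $\zeta_0,\dots,\zeta_K$ to $(Av_k+q^k\zeta_k)_k$. Let $w$ consist of the upper triangle of $H$ and the vectors $q^{-k}z_k$. Then $Gw=(h_k)_k$, and $\|w\|^2\le(2+\Lambda)\Delta^2$ by (16).

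The integral (15) is the value at $o$ of the Gaussian density with mean $(m_k)_k+aGw$ and covariance $s^2GG^\top$. Completing the square gives, for $a>1$,

$$Q_1(o)^aQ_0(o)^{1-a}=Q_a(o)\exp\Big(\frac{a(a-1)}{2s^2}\,w^\top G^\top(GG^\top)^{-1}Gw\Big)\le Q_a(o)\,e^{a(a-1)\varrho},$$

because $G^\top(GG^\top)^{-1}G$ is an orthogonal projection. Since $Q_a$ integrates to one, the Rényi divergence of order $a$ is at most $a\varrho$ for every $a>1$. By [19, Proposition 1.3], this bound implies (4) with $\epsilon=\varrho+2\sqrt{\varrho\ln(1/\delta)}$. ∎

## Appendix E: The Proof of Theorem 4

**(i) A box of admissible shifts.** Let $I_k=[1-q^{k-1},1-q^k]$, which has length $l_k=(1-q)q^{k-1}$. For $\vartheta\in[-1,1]^K$, define

$$\psi(t)=\sum_{k=1}^K\vartheta_k\frac{\Delta\,\omega(l_k)}{2l_k}\operatorname{dist}(t,\mathbb R\setminus I_k).$$

Then $|\psi|\le\Delta/2$. If $t,t'$ lie in the same $I_k$, monotonicity of $\omega(u)/u$ gives $|\psi(t)-\psi(t')|\le\frac\Delta2\omega(|t-t'|)$. Since $\psi$ vanishes at the endpoints and outside these intervals, $|\psi(t)-\psi(t')|\le\Delta\,\omega(|t-t'|)$ for all $t,t'$.

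Let $h$ satisfy $\nabla h(x_0)=0$ and $\nabla^2h(x)=\psi(e_1^\top(x-x_0))e_1e_1^\top$. It meets Definition 1 for both values of $p$.

From the outputs, subtract the gradients of the reference cost, and form the first coordinates of the increments divided by $q^k$. Under the reference cost, this produces

$$Z_k=q^{-k}e_1^\top(N_k-N_{k-1}),\qquad\mathbb EZ_k^2\le\sigma^2 .$$

Adding $h$ to the cost shifts $Z_k$ by

$$q^{-k}\int_{I_k}\psi=\vartheta_k\frac{(1-q)\Delta\,\omega(l_k)}{8q}.$$

Concavity gives $\omega(l_k)\ge(1-q)\omega(q^k)$. Hence every shift $u$ with $|u_k|\le\Delta_k$ for all $k$ is realized by an adjacent cost. For each such $u$, the laws of $Z$ and $Z+u$ satisfy (4) in both directions.

**(ii) Pure privacy.** This is a volume argument in the spirit of [20]. Add independent $N(0,\sigma^2)$ noise to each $Z_k$, which preserves privacy. The resulting vector $Z'$ has a continuous positive density $\pi$, and $\mathbb P\{|Z'_k|<2\sigma\}\ge1/2$. By continuity, $\pi(z+u)\ge e^{-\epsilon}\pi(z)$ for every $z$ and every $u$ in the box.

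Define a bi-Lipschitz bijection $T$ of $\mathbb R^K$ by

$$T(z)_k=z_k+\Delta_k\max\{-1,\min\{1,z_k/(2\sigma)\}\}.$$

The vector $T(z)-z$ lies in the box, so

$$1=\int\pi(T(z))\det DT(z)\,dz\ge e^{-\epsilon}\,\mathbb E\prod_{k=1}^K\Big(1+\frac{\Delta_k}{2\sigma}\mathbb 1_{\{|Z'_k|<2\sigma\}}\Big).$$

Taking logarithms and applying Jensen's inequality proves the first claim.

**(iii) Approximate privacy.** Let $S=\sum_k\Delta_k^2$, and assume $S>0$. Averaging over independent random signs shows that some $\vartheta\in\{-1,1\}^K$ satisfies

$$\mathbb E\Big(\sum_k\vartheta_k\Delta_kZ_k\Big)^2\le\sigma^2S .$$

Take $u_k=\vartheta_k\Delta_k$ and consider the set $\{z:u^\top z>S/2\}$. By Markov's inequality, it has probability at most $4\sigma^2/S$ under $Z$, and at least $1-4\sigma^2/S$ under $Z+u$. Inequality (4) gives $1-4\sigma^2/S\le4e^\epsilon\sigma^2/S+\delta$, which is the second claim. ∎
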